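# Calibrating Across Horizons: Minimax Coverage Error for Infinite-Horizon Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals for discounted returns must be calibrated on trajectories that end before the return is known and that often follow another policy. Gan, Lu, Zhang and Liu (2025) calibrate on $k$-step pseudo-returns. They bound the asymptotic loss of coverage by a weight error plus $\sqrt{2L\gamma^k\varepsilon}$, where $L$ bounds the return density and $\varepsilon$ is the Wasserstein error of a fitted return model. For a known behavior policy, we determine the minimax finite-sample coverage error in this setting up to logarithmic factors. It is attained by a procedure that combines all rollout depths and does not use $L$ or $\varepsilon$. Off-policy, calibration at any single depth $k$ is polynomially worse. For bounded rewards the truncation error decays as $\gamma^k$ instead of $\gamma^{k/2}$, and a variant of the procedure covers with probability at least $1-\alpha$ without any condition on the model or the density. For arbitrary rewards, randomizing the level makes the model term in the marginal coverage error linear in $L\gamma^k\varepsilon$.

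## 1 Introduction

**Motivation.** A prediction interval for the return of a policy describes the range of outcomes that a single user of that policy may face. Gan et al. (2025) construct such intervals for infinite-horizon Markov decision processes (MDPs). They complete $k$ observed rewards with a draw from a fitted return distribution $\hat\eta$ and calibrate on the resulting pseudo-returns using estimated weights $\hat w$. Their Theorems 1 and 2 state that

$$
\lim_{n\to\infty}\Pr\big(G^\pi(S_{\rm test})\in\widehat C(S_{\rm test})\big)\ \ge\ 1-\alpha-\tfrac12\,\mathbb E|\hat w-w|-\sqrt{2L\gamma^k\,\mathbb E\sup_s W_1(\eta(s),\hat\eta(s))},
\tag{1}
$$

with the weight error averaged over starting times. To our knowledge, this is the best coverage guarantee available for an arbitrary fitted model on a general state space. Because it is a limit, it does not show the statistical price of increasing $k$. Gan et al. name the choice of $k$, and aggregation across $k$, as open directions.

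**Challenges.** A sharp finite-sample theory has to account for three effects.

- **Growing weights.** If the one-step importance ratio can reach $\rho$, then $n$ trajectories may contain only $n\rho^{-k}$ useful rollouts of length $k$.
- **A discontinuous criterion.** A small Wasserstein error can move much probability across an endpoint of the interval. How much depends on the distance over which the mass moves, which is unknown.
- **Unknown model quality.** The right balance between data and model depends on $\varepsilon$, which the user rarely knows.

**Contributions.** *(1) Multilevel calibration.* We split the coverage probability by rollout depth and by distance from the endpoint, and correct the model only where the data show a significant discrepancy. *(2) A sharper guarantee.* Theorem 1 is finite-sample and two-sided. It improves the model term of (1) to order $L\gamma^k\varepsilon$ for marginal coverage. With bounded rewards it gives order $\gamma^k\sqrt\varepsilon$ conditionally on the calibration data. *(3) Optimality.* Theorem 2 gives a lower bound that matches the conditional guarantee up to logarithms, jointly in the sample size, trajectory length and model error. It also separates our rate from that of the single-depth algorithm. *(4) Validity without an error term.* Theorem 3 removes the coverage deficit when the rewards are bounded and the behavior policy is known.

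### 1.1 Related Work

**Conformal Prediction for RL.** Weighted conformal prediction (Tibshirani et al., 2019) was adapted to bandits and finite horizons by Zhang et al. (2023) and Foffano et al. (2023). Pournaderi (2026) obtains sharp calibration-conditional bounds under covariate shift. In these settings the outcome is observed. Our setting, score and pseudo-returns are those of Gan et al. (2025).

**Wasserstein Coverage Bounds.** The square root in (1) comes from the comparison of Kolmogorov and Wasserstein distances (Ross, 2011), applied to coverage by Xu et al. (2025). Correia and Louizos (2025) show that the gap averaged over all levels is linear in $W_1$, and Theorem 1(b) uses their idea on a short range of levels. Ramos et al. (2026) apply transport to the law of the coverage itself.

**Off-Policy and Multilevel Estimation.** Without thresholding, our estimator is a smoothed, truncated form of the doubly robust distribution function estimator of Huang et al. (2022). Their minimax bound is for a finite horizon and a sample size that is large relative to the full-trajectory weights. Thomas and Brunskill (2016) blend rollout depths to estimate a mean. Hu and Wager (2023) show that a single weighting window is minimax for average rewards in mixing partially observed MDPs. Root-$n$ value estimation is possible under overlap of state distributions (Kallus and Uehara, 2022), which we do not assume.

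We also borrow smoothed indicators from multilevel Monte Carlo (Giles et al., 2015), the observation that only outcomes near the threshold matter (Elfverson et al., 2016), decomposition along two indices (Haji-Ali et al., 2016), and soft thresholding (Donoho and Johnstone, 1994). Taking the minimax risk around a given fitted model follows Balakrishnan et al. (2023).

## 2 Problem Formulation

**Data and Setup.** Consider a time-homogeneous MDP with a standard Borel state space, finitely many actions and discount factor $\gamma\in(0,1)$. The calibration data are $n$ independent trajectories $(S_0,A_0,R_0,\dots,S_T)$ from a behavior policy $\pi_b$. The test state is an independent copy of $S_0$. Under the target policy $\pi$, the return $G^\pi=\sum_{t\ge0}\gamma^tR_t$ has law $\eta(s)$ given $S_0=s$, and law $\eta(s,a)$ given also $A_0=a$. We write $\mathbb E^\pi$ for expectation under $\pi$, $\mathbb E$ for expectation under $\pi_b$, and $\mathbb P_n$ for the calibration average.

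**Fitted Quantities.** We condition on an independent training sample, which supplies an estimate $\hat\pi_b$ and one of two kinds of return model.

- A *state model* gives $\hat\eta(s)$. We then set $\hat\eta(s,a)=\hat\eta(s)$.
- A *state–action model* gives $\hat\eta(s,a)$. We then set $\hat\eta(s)=\sum_a\pi(a|s)\hat\eta(s,a)$.

Let $\hat v(s)$ be the mean of $\hat\eta(s)$. Put $w_t=\prod_{i<t}\pi(A_i|S_i)/\pi_b(A_i|S_i)$, and define $\hat w_t$ likewise with $\hat\pi_b$. On-policy, $\hat w_t=w_t=1$.

**Objective.** Let $V=|G^\pi-\hat v(S_0)|$, and let $F$ be its distribution function under $\pi$. Given the calibration data, the interval $\hat v(S_{\rm test})\pm\hat q$ has coverage $F(\hat q)$. Its *coverage error* is

$$
\operatorname{err}(\hat q)=|F(\hat q)-(1-\alpha)|.
$$

A high-probability bound on this error controls marginal coverage from both sides and places $\hat q$ between oracle radii at nearby levels. Marginal coverage alone cannot define optimality, since a coin toss between $\varnothing$ and $\mathbb R$ attains it exactly.

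## 3 Multilevel Policy Prediction

### 3.1 Overview

Let $\mathcal H_t=(S_0,A_0,R_0,\dots,S_t)$, and define

$$
\mathsf V_t(g)=\Big|\sum_{i<t}\gamma^iR_i+\gamma^tg-\hat v(S_0)\Big|.
$$

The score of the $t$-step pseudo-return is $\tilde V_t=\mathsf V_t(\tilde G)$, where $\tilde G\sim\hat\eta(S_t)$ given $\mathcal H_t$. Let $F_t$ be its distribution function under $\pi$. For a maximal depth $K\le T$, we estimate the terms of $F_K=F_0+\sum_{t<K}(F_{t+1}-F_t)$ separately. When $\pi_b$ is known we take $K=T$.

### 3.2 Increments across Depths and Scales

Let $J=\lceil2\log_2n\rceil$. For $0\le j\le J$, put $h_j=2^j/n$ and $\phi_j(z)=\min\{1,z_+/h_j\}$. Define

$$
\psi_j=\phi_j-\phi_{j+1}\quad(j<J),\qquad\psi_J=\phi_J .
$$

These functions are nonnegative and sum to $\phi_0$. For $j<J$, $\psi_j$ is a tent of height $1/2$ on $[0,2h_j]$. For a candidate radius $x$, set

$$
\Delta_{tj}(x)=\int\psi_j(x-\mathsf V_{t+1}(g))\,\hat\eta(S_{t+1})(dg)-\int\psi_j(x-\mathsf V_t(g))\,\hat\eta(S_t,A_t)(dg),
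$$

$$
Z_{tj}(x)=\hat w_{t+1}\Delta_{tj}(x),\qquad Z_\circ(x)=\int\phi_0(x-\mathsf V_0(g))\,\hat\eta(S_0)(dg).
$$

For quantile-based models the integrals are finite sums.

### 3.3 Calibration by Thresholding

Let $Q(y)=\sup_{s,a,z}\hat\eta(s,a)([z,z+y])$, which depends only on the fitted model. Put

$$
b_{tj}=\max\{n^{-2},\,Q(2h_j\gamma^{-t-1})\}\quad(j<J),\qquad b_{tJ}=1 .
$$

For $j<J$, each integrand in $\Delta_{tj}$ is at most $1/2$ and is supported on two intervals of length at most $2h_j\gamma^{-t-1}$. Hence $|\Delta_{tj}|\le b_{tj}$ for all $j$. Let $\rho$ bound $\pi/\hat\pi_b$, and set

$$
\ell=\log\{16n^4(K+1)(J+1)\},\qquad m_{tj}=\rho^{t+1}b_{tj}\,\ell/n .
$$

**Algorithm 1 (multilevel calibration).**

1. Compute the thresholds $\lambda_{tj}(x)=6\sqrt{m_{tj}\,\mathbb P_n|Z_{tj}(x)|}+8m_{tj}$.
2. With $\operatorname{soft}(y,\lambda)=\operatorname{sign}(y)(|y|-\lambda)_+$, form
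$$
\hat F(x)=\mathbb P_nZ_\circ(x)+\sum_{t<K}\sum_{j=0}^J\operatorname{soft}\big(\mathbb P_nZ_{tj}(x),\lambda_{tj}(x)\big).
$$
3. Let $\hat q(p)=\min\{x:\hat F(x)=p\}$, and return $\hat v(S_{\rm test})\pm\hat q(1-\alpha)$.

The function $\hat F$ is continuous, vanishes for $x\le0$ and tends to $1$. Thus $\hat q(p)$ exists for every $p\in(0,1)$.

**Why Two Indices.** A late increment has a large weight, but with bounded rewards it matters only on the few trajectories whose coverage is still undecided. This is the reason for separating depths. At a given depth, Wasserstein accuracy controls the coarse scales well, while the fine scales have small variance. Thresholding selects the better source of information for each pair $(t,j)$.

## 4 Theoretical Results

Unless stated otherwise, $C$ denotes a constant that depends only on $\gamma$ and $\rho$.

**Condition 1.**

(i) Every $\eta(s)$ has a Lebesgue density bounded by $L$.

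(ii) For some $\varepsilon>0$, $W_1(\eta(s),\hat\eta(s))\le\varepsilon$ for all $s$. For a state–action model, also $W_1(\eta(s,a),\hat\eta(s,a))\le\varepsilon$ for all $(s,a)$.

(iii) $\pi\le\rho\min(\pi_b,\hat\pi_b)$, and $\hat w_t\le\kappa w_t$ for $t\le K$, where $\rho,\kappa\ge1$.

(iv) For each $s$, one interval of length at most $D\in(0,\infty]$ carries both $\eta(s)$ and $\hat\eta(s)$.

Part (iv) is no restriction when $D=\infty$. For rewards in $[R_-,R_+]$ it holds with $D=(R_+-R_-)/(1-\gamma)$ after clipping the model to the range of the returns, which does not increase $\varepsilon$. Part (iii) holds whenever $\pi_b$ and $\hat\pi_b$ are bounded away from zero, and $\kappa=1$ when $\pi_b$ is known.

Define

$$
n_t=n\rho^{-t},\qquad d_t=\min\{1,4LD\gamma^t\},\qquad e_t=d_t\min\{d_t,L\gamma^t\varepsilon\},
$$

$$
r_t=\min\left\{\sqrt{e_t},\ \ \frac{\sqrt{e_t}}{(\gamma^tn_t)^{1/4}},\ \ \Big(\frac{e_t}{n_t}\Big)^{1/3},\ \ \Big(\frac{d_t}{n_t}\Big)^{1/2}\right\}.
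$$

Here $n_t$ is the effective sample size at depth $t$, and $d_t$ bounds the probability that coverage is undecided at time $t$.

**Theorem 1 (Finite-Sample Coverage Guarantee).** *Assume Condition 1 and $n\ge\max\{2,L^2,1/L\}$. Let $\chi=2$ for a state model and $\chi=\min\{2,C\sqrt{L\varepsilon}\}$ for a state–action model. Put*

$$
\zeta=\chi\sum_{t=1}^K\mathbb E|\hat w_t-w_t|+C\sqrt\ell\,\Big(n^{-1/2}+\sqrt\kappa\,\log n\sum_{t<K}r_t\Big).
$$

*(a) With probability at least $1-1/n$,*

$$
\operatorname{err}(\hat q(1-\alpha))\le2\sqrt{e_K}+\zeta .
$$

*(b) Let $0<\tau<\min(\alpha,1-\alpha)$, and draw $U$ uniformly from $[1-\alpha-\tau,\,1-\alpha+\tau]$, independently of everything else. Then*

$$
\Big|\Pr\big(G^\pi(S_{\rm test})\in\hat v(S_{\rm test})\pm\hat q(U)\big)-(1-\alpha)\Big|\le\min\Big\{2\sqrt{e_K},\ \frac{L\gamma^K\varepsilon}{\tau}\Big\}+\zeta .
$$

To compare with (1), fix $K=k$ and let $n\to\infty$, so that the second part of $\zeta$ vanishes.

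For finite $D$, the model term in (a) is at most $4L\gamma^k\sqrt{D\varepsilon}$, which doubles the exponent of decay in $k$. For $D=\infty$ it is at most $\sqrt2$ times the model term of (1), because we use the density bound $2L$ for the absolute residual. For any $D$, part (b) with $\tau=\alpha/2$ and $\alpha\le1/2$ replaces the model term of (1) by its square divided by $\alpha$. This is smaller whenever that term is below $\alpha$.

The weight term vanishes when $\pi_b$ is known, since no state density ratio is estimated. With a state–action model it is a product of the weight error and the model error. As it sums over depths, it is not always smaller than the weight term of (1).

Next we show that (a) is optimal. Let $\mathcal M$ be the class of all instances (MDP, initial law, policies and fitted model) that satisfy Condition 1 with $\hat\pi_b=\pi_b$. A *rule* is any possibly randomized radius $\hat q$ computed from the calibration data, the model, the policies and the parameters of $\mathcal M$.

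A *depth-$k$ rule* sees the data only through those $k$-step segments whose weight

$$
w_{\rm off}=\frac{d\mathcal P_0}{d\mathcal P_{\rm cal}}(s_0)\prod_{i<k}\frac{\pi(a_i|s_i)}{\pi_b(a_i|s_i)}
$$

is positive, together with these weights. Here $\mathcal P_0$ is the initial law and $\mathcal P_{\rm cal}$ is the law of a segment's first state. The algorithm of Gan et al. with exact weights is a depth-$k$ rule for every choice of its subsampling parameters, because a vote among concentric intervals is again such an interval.

**Theorem 2 (Minimax Lower Bound).** *Let $\alpha\le1/2$ and $LD\ge9/\alpha$, and put*

$$
\mathfrak r=\max\{n^{-1/2},\ \sqrt{e_T},\ r_0,\dots,r_{T-1}\}.
$$

*There is an absolute constant $c>0$ such that the following hold for all $n,T\ge1$.*

*(a) For every rule, some instance in $\mathcal M$ has $\Pr\{\operatorname{err}(\hat q)\ge c\alpha\gamma\,\mathfrak r\}\ge1/4$.*

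*(b) For every depth-$k$ rule with $1\le k\le T$, the same holds with $\mathfrak r$ replaced by $\max\{\sqrt{e_k},\ \min(e_0,n_k^{-1/2})\}$.*

Suppose $L\varepsilon\le1$. Then $r_t\le\gamma^{t/2}$, so $\sum_{t<T}r_t\le C\,\mathfrak r\log n$. On $\mathcal M$, Theorem 1(a) with $K=T$ therefore gives

$$
\operatorname{err}(\hat q(1-\alpha))\le C\,\mathfrak r\,\log^{5/2}(nT).
$$

Hence **$\mathfrak r$ is the minimax coverage error up to logarithmic factors**, and Algorithm 1 attains it without using $L$, $D$ or $\varepsilon$.

Finally, we remove the coverage deficit. Suppose that the rewards lie in a known interval $[R_-,R_+]$ and that $\pi_b$ is known, with $\pi\le\rho\pi_b$. Take $K=T$. Let $\bar V_{-1}=\infty$, let $\bar V_t=\max\{\mathsf V_t(g):(1-\gamma)g\in[R_-,R_+]\}$, and define

$$
Y_t(x)=w_t\{\phi_0(x-\bar V_t)-\phi_0(x-\bar V_{t-1})\},\qquad
\underline F(x)=\sum_{t=0}^T\Big(\sqrt{\mathbb P_nY_t(x)}-2\sqrt{\ell/n_t}\Big)_+^2 .
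$$

Set $\bar q=\inf\{x:\underline F(x)\ge1-\alpha+1/n\}$, with $\inf\varnothing=\infty$. From now on write

$$
\beta=\frac{\log\rho}{\log(1/\gamma)} .
$$

**Theorem 3 (Coverage without an Error Term).** *In this setting, for every center $\hat v$ and every $n\ge\max\{2,1/\alpha\}$,*

$$
\Pr\big(G^\pi(S_{\rm test})\in\hat v(S_{\rm test})\pm\bar q\big)\ge1-\alpha .
$$

*If also Condition 1(i) holds and $n\ge L^2$, then with probability at least $1-1/n$,*

$$
0\le F(\bar q)-(1-\alpha)\le C'\big\{\gamma^T+n^{-1/\max(2,\,1+\beta)}\log^{3/2}(nT)\big\},
$$

*where $C'$ depends only on $\gamma$, $\rho$ and $L(R_+-R_-)$.*

**Remark.** The first assertion includes discrete returns, to which (1) does not apply. The instances in Theorem 2 have $|R_t|\le D/2$. By the corollary below, the rate in the second assertion is therefore optimal up to logarithms when $L(R_+-R_-)\ge9/\alpha$ and $\alpha\le1/2$.

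## 5 Examples

We evaluate the minimax rate for bounded and for unrestricted returns.

**Corollary 1 (Explicit Rates).** *Let $L\varepsilon\le1$. If $D<\infty$, then, with constants depending only on $L,D,\gamma,\rho$,*

$$
\mathfrak r\asymp\gamma^T\sqrt\varepsilon+n^{-1/2}+
\begin{cases}
0,&\beta\le1,\\
\varepsilon^{(\beta-1)/(\beta+1)}\,n^{-1/(1+\beta)},&1<\beta\le3,\\
\sqrt\varepsilon\;n^{-1/(1+\beta)},&\beta>3.
\end{cases}
$$

*If $D=\infty$, then, with constants depending only on $L,\varepsilon,\gamma,\rho$,*

$$
\mathfrak r\asymp\gamma^{T/2}+n^{-1/\max(2+\beta,\ 1+2\beta)} .
$$

**Benchmark and Results.** Fix $\varepsilon$ and let $T$ be a sufficiently large multiple of $\log n$. Minimizing the bound in Theorem 2(b) over $k$ gives the middle column.

| Returns | Lower bound for the best single depth | Algorithm 1 and minimax rate, up to logarithms |
|---|---|---|
| Bounded ($D<\infty$) | $n^{-1/(2+\beta)}$ | $n^{-1/\max(2,\,1+\beta)}$ |
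| Unrestricted ($D=\infty$) | $n^{-1/(2+2\beta)}$ | $n^{-1/\max(2+\beta,\,1+2\beta)}$ |

The gain is polynomial for every $\rho>1$. For $\gamma=0.8$ and $\rho=1.25$, the error falls from $n^{-1/3}$ to $n^{-1/2}$ for bounded returns, and from $n^{-1/4}$ to $n^{-1/3}$ for unrestricted returns. With bounded returns and a fixed model error, the exponent $1/2$ is attainable exactly when $\rho\gamma\le1$.

## 6 Conclusion

Combining rollout depths gives the minimax coverage error for infinite-horizon returns, and removes the need to select $k$ when the behavior policy is known. The upper and lower bounds differ by logarithmic factors, and we have no lower bound for the weight-estimation term. The results are worst-case statements. Under additional structure, such as mixing or a small state space, pooling segments over starting times may do better. The constants in the thresholds are conservative, and we have not studied the method empirically.

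## A Preliminaries

Under Condition 1, $F$ is $2L$-Lipschitz and $LD\ge1$. The sequences $d_t$ and $e_t$ are nonincreasing, and

$$
\gamma^t\le d_t,\qquad\sqrt{e_t}\le d_t,\qquad\min(1,L\varepsilon)\le\gamma^{-2t}e_t .
\tag{2}
$$

The first lemma is the standard Kolmogorov–Wasserstein comparison (Ross, 2011), in a form that also covers sub-probability measures.

**Lemma 1.** *If $f_1$ is $c$-Lipschitz and $f_2$ is nondecreasing, then $\|f_1-f_2\|_\infty^2\le2c\int|f_1-f_2|$.*

*Proof.* If $f_2(x)-f_1(x)=\nu>0$, then $f_2(y)-f_1(y)\ge\nu-c(y-x)$ for $y\ge x$. Integrate over $[x,x+\nu/c]$. For the opposite sign, integrate to the left of $x$. ∎

Each $\eta(s,a)$ has density at most $L/\gamma$, as one sees by conditioning on $(R_0,S_1)$. Let $\mu_{s,a}$ be the law of $R_0+\gamma\tilde G$ given $(S_0,A_0)=(s,a)$, where $\tilde G\sim\hat\eta(S_1)$. Then $W_1(\mu_{s,a},\eta(s,a))\le\gamma\varepsilon$. By Lemma 1, for either kind of model, both $\hat\eta(s,a)$ and $\mu_{s,a}$ give any interval of length $y$ mass at most

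$$
Ly/\gamma+2\sqrt{2L\varepsilon/\gamma}.
\tag{3}
$$

**Lemma 2 (Localization).** *For every $t$ and every interval $I$,*

$$
\int_I|F_t-F|\le\gamma^t\varepsilon\min\{1,\,2L|I|+d_t\},\qquad\|F_t-F\|_\infty\le2\sqrt{e_t}.
$$

*Proof.* Work under $\pi$. Given $\mathcal H_t$, couple the true remaining return and $\tilde G$ by their quantiles. Then $\mathbb E^\pi[|V-\tilde V_t|\mid\mathcal H_t]\le\gamma^t\varepsilon$. Both scores lie in an $\mathcal H_t$-measurable interval of length at most $\gamma^tD$. Let $E$ be the event that this interval meets $I$. On $E$, the score $V$ is within $\gamma^tD$ of $I$, so $\Pr(E)\le\min\{1,2L|I|+d_t\}$.

Put $f_1(y)=\Pr(V\le y,E)$ and $f_2(y)=\Pr(\tilde V_t\le y,E)$. Off $E$ the two scores lie on the same side of $I$, so $F_t-F=f_2-f_1$ on $I$. Since $E$ is $\mathcal H_t$-measurable,

$$
\int_{\mathbb R}|f_1-f_2|\le\mathbb E^\pi\big[|V-\tilde V_t|\,1_E\big]\le\gamma^t\varepsilon\Pr(E).
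$$

This proves the first claim. Now take $I=\{x\}$. The function $f_1$ is $2L$-Lipschitz, so Lemma 1 gives $|F_t(x)-F(x)|^2\le4L\gamma^t\varepsilon d_t$. Also $|F_t(x)-F(x)|\le\Pr(E)\le d_t$. Together these give the second claim. ∎

**Lemma 3.** *Let $\sigma_t(u)=u/\sqrt{n_t\max(u,\gamma^t)}$. Then*

$$
r_t=\max_{\sqrt{e_t}\le u\le d_t}\min\{e_t/u,\ \sigma_t(u)\}.
$$

*Proof.* The first function decreases and the second increases. The maximum is therefore the least of three numbers: the first function at $\sqrt{e_t}$, the second at $d_t$, and their common value at the crossing on $(0,\infty)$. By (2), the first two are $\sqrt{e_t}$ and $\sqrt{d_t/n_t}$. Since $\sigma_t(u)=\min\{\sqrt{u/n_t},\,u/\sqrt{\gamma^tn_t}\}$, the third is $\min\{(e_t/n_t)^{1/3},\,\sqrt{e_t}(\gamma^tn_t)^{-1/4}\}$. ∎

**Lemma 4.** *Let $Y(x)\in[0,M]$, $x\in\mathbb R$, be a function of one trajectory. Suppose that $|Y(x)-Y(y)|\le|\Gamma(x)-\Gamma(y)|$ for a continuous nondecreasing process $\Gamma$ with values in $[0,4n^2M]$. Then, with probability at least $1-8n^3e^{-\ell}$,*

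$$
\sup_x\big|\sqrt{\mathbb P_nY(x)}-\sqrt{\mathbb EY(x)}\big|\le2\sqrt{M\ell/n}.
$$

*Proof.* For i.i.d. variables in $[0,1]$ with mean $\mu$, the probability that the sample mean lies at or beyond $p$, on either given side of $\mu$, is at most $e^{-n\,\mathrm{kl}(p,\mu)}$ (Hoeffding, 1963, Theorem 1). The Bernoulli divergence satisfies $\mathrm{kl}(p,\mu)\ge(\sqrt p-\sqrt\mu)^2$. Thus, for a single variable in $[0,M]$, each one-sided deviation of the square roots exceeds $\sqrt{M\ell/n}$ with probability at most $e^{-\ell}$.

Split $\mathbb R$ into at most $4n^3$ intervals on each of which $\mathbb E\Gamma$ increases by at most $M/n$. On each interval, apply the upper deviation bound to $\sup Y$ and the lower one to $\inf Y$. Their means are within $M/n\le M\ell/n$ of $\mathbb EY(x)$ for every $x$ in the interval. A union bound completes the proof. ∎

## B Proof of Theorem 1

**Main idea.** Thresholding makes the error of each increment at most the smaller of its mean and its noise level. We bound these by $e_t/u$ and $\sigma_t(u)$ for a common $u$, up to constants and logarithms, and apply Lemma 3.

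The assumption on $n$ gives $n^{-2}\le Lh_0\le n^{-1/2}$ and $Lh_J\ge1$. Fix $t,j,x$, omit the argument $x$, and put

$$
u=\min\{d_t,\max(Lh_j,\sqrt{e_t})\},\qquad
\theta_{tj}=\mathbb E^\pi\Delta_{tj}=\mathbb E^\pi\psi_j(x-\tilde V_{t+1})-\mathbb E^\pi\psi_j(x-\tilde V_t).
$$

Then $u\in[\sqrt{e_t},d_t]$, and $u=d_t$ when $j=J$.

**(1) Size of an increment.** We show that

$$
\mathbb E^\pi|\Delta_{tj}|\le8u,\qquad|\theta_{tj}|\le10e_t/u,\qquad u\,m_{tj}\le C\ell\,\sigma_t(u)^2 .
\tag{4}
$$

*First bound.* Under $\pi$ we have $\pi(A_t|S_t)>0$, so $\hat\eta(S_t,A_t)$ is carried by the interval in Condition 1(iv). Hence all scores appearing in $\Delta_{tj}$ lie within $\gamma^tD$ of $V$, and

$$
|\Delta_{tj}|\le\int|\psi_j'(z)|\,1\{|x-V-z|\le\gamma^tD\}\,dz .
$$

Since $\int|\psi_j'|=1$, we obtain $\mathbb E^\pi|\Delta_{tj}|\le d_t$. For $j<J$, Lemma 2 also gives

$$
\mathbb E^\pi|\Delta_{tj}|\le\tfrac12\sum_{i=t}^{t+1}\{F_i(x)-F_i(x-2h_j)\}\le4Lh_j+4\sqrt{e_t}.
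$$

The first bound follows.

*Second bound.* If $u=\sqrt{e_t}$, it follows from the first. Otherwise $e_t=d_tL\gamma^t\varepsilon$ and $u=\min(d_t,Lh_j)$. For $i\in\{t,t+1\}$,

$$
\mathbb E^\pi\psi_j(x-\tilde V_i)-\mathbb E^\pi\psi_j(x-V)=\int\psi_j'(x-y)\{F_i(y)-F(y)\}\,dy .
$$

We have $|\psi_j'|\le h_j^{-1}1_{[0,2h_j]}$. By Lemma 2 the absolute value of the integral is at most

$$
h_j^{-1}\gamma^t\varepsilon(4Lh_j+d_t)=\frac{4e_t}{d_t}+\frac{e_t}{Lh_j}\le\frac{5e_t}{u}.
$$

Adding the bounds for $i=t$ and $i=t+1$ gives the claim.

*Third bound.* For $j<J$, (2), (3) and $n^{-2}\le Lh_j$ give

$$
b_{tj}\le C\min\{1,\gamma^{-t}\max(Lh_j,\sqrt{e_t})\}=C\min\{1,\gamma^{-t}u\},
$$

where the equality uses $d_t\ge\gamma^t$. The same bound holds for $j=J$, where the last minimum equals $1$. It remains to note that $u\min\{1,\gamma^{-t}u\}/n_t=\sigma_t(u)^2$.

**(2) Thresholding.** Apply Lemma 4 to $Z_\circ$ with $M=1$ and $\Gamma=Z_\circ$. Apply it also to the positive and negative parts of each $Z_{tj}$, with $M=\rho^{t+1}b_{tj}$. For these, let $\Gamma$ be $\hat w_{t+1}$ times the sum of the at most four integrals of ramps that make up $\Delta_{tj}$. Then $\Gamma\le4\rho^{t+1}\le4n^2M$. By the choice of $\ell$, all the conclusions hold on an event $\Omega$ of probability at least $1-1/n$.

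Work on $\Omega$ and drop the indices. For $Y=Z^\pm$ we have $|\mathbb P_nY-\mathbb EY|\le4\sqrt{m\,\mathbb P_nY}+4m$. Summing over the two signs gives $|\mathbb P_nZ-\mathbb EZ|\le\lambda$. The triangle inequality in $\mathbb R^2$ gives $\sqrt{\mathbb P_n|Z|}\le\sqrt{\mathbb E|Z|}+2\sqrt{2m}$. Moreover $\mathbb E|Z|\le\kappa\,\mathbb E^\pi|\Delta|\le8\kappa u$. Hence

$$
\lambda\le6\sqrt{8\kappa um}+25m .
$$

Write $\mathbb EZ_{tj}=\theta_{tj}+\omega_{tj}$, where $\omega_{tj}=\mathbb E[(\hat w_{t+1}-w_{t+1})\Delta_{tj}]$. The number $\operatorname{soft}(y,\lambda)$ is the point of $[y-\lambda,y+\lambda]$ nearest to zero. If this interval contains $\theta$, that point is within $\min(|\theta|,2\lambda)$ of $\theta$. Apply this with $y=\mathbb P_nZ-\omega$. Since $\operatorname{soft}(\cdot,\lambda)$ is 1-Lipschitz,

$$
|\operatorname{soft}(\mathbb P_nZ,\lambda)-\theta|\le|\omega|+\min(|\theta|,2\lambda).
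$$

Because $e_t/u\le u$, we have $\min(e_t/u,m)\le\min(e_t/u,\sqrt{um})$. By (4) and Lemma 3,

$$
\min(|\theta|,2\lambda)\le C\min\{e_t/u,\sqrt{\kappa um}\}\le C\sqrt{\kappa\ell}\;r_t .
\tag{5}
$$

**(3) Weight error.** We claim that

$$
\sum_j|\omega_{tj}|\le\chi\,\mathbb E|\hat w_{t+1}-w_{t+1}| .
\tag{6}
$$

With $\chi=2$ this follows from $\sum_j|\Delta_{tj}|\le2$. It remains to treat a state–action model with $L\varepsilon<1$. The weights are functions of $(\mathcal H_t,A_t)$, and

$$
\mathbb E[\Delta_{tj}\mid\mathcal H_t,A_t]=\int\psi_j(x-\mathsf V_t(g))\,\{\mu_{S_t,A_t}-\hat\eta(S_t,A_t)\}(dg).
$$

The two measures are within $2\varepsilon$ in $W_1$. Put $h_*=\gamma^t\sqrt{\varepsilon/L}$, so that $h_*<1/L\le h_J$.

The integrand is $(\gamma^t/h_j)$-Lipschitz. The terms with $h_j>h_*$ therefore have absolute sum at most $4\gamma^t\varepsilon/h_*=4\sqrt{L\varepsilon}$. The remaining $\psi_j$ are nonnegative and sum to at most $1_{[0,2h_*]}$. Their absolute contribution is bounded by the mass that the two measures give to two intervals of length $2\sqrt{\varepsilon/L}$. By (3) this is at most $C\sqrt{L\varepsilon}$, which proves (6).

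**(4) Proof of (a).** The means telescope:

$$
\bar F(x):=\mathbb EZ_\circ(x)+\sum_{t<K}\sum_j\theta_{tj}(x)=\mathbb E^\pi\phi_0(x-\tilde V_K)\in[F_K(x-h_0),\,F_K(x)].
$$

On $\Omega$ we have $|\mathbb P_nZ_\circ-\mathbb EZ_\circ|\le4\sqrt{\ell/n}$. Combining this with (5) and (6), and taking the constant in $\zeta$ large enough, we obtain a deterministic $\zeta'$ such that

$$
\|\hat F-\bar F\|_\infty<\zeta'\ \text{ on }\Omega,\qquad\zeta'+2Lh_0+1/n\le\zeta .
$$

Lemma 2 gives $\|\bar F-F\|_\infty\le2\sqrt{e_K}+2Lh_0$. Since $\hat F(\hat q(p))=p$, on $\Omega$ we have

$$
|F(\hat q(p))-p|\le2\sqrt{e_K}+2Lh_0+\zeta'\qquad\text{for all }p\in(0,1).
\tag{7}
$$

This proves (a).

**(5) Proof of (b).** Averaging (7) over $U$ and adding $\Pr(\Omega^c)$ gives the bound with $2\sqrt{e_K}$.

For the linear bound, let $g(p)=|F_K^{-1}(p)-F^{-1}(p)|$ on $(0,1)$, and $g=0$ elsewhere. By Lemma 2, $\int g=\int|F_K-F|\le\gamma^K\varepsilon$. On $\Omega$,

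$$
F_K(\hat q(U))>U-\zeta',\qquad F_K(\hat q(U)-h_0)<U+\zeta' .
$$

Thus $\hat q(U)\ge F_K^{-1}(U-\zeta')$ if $U-\zeta'>0$, and $\hat q(U)\le h_0+F_K^{-1}(U+\zeta')$ if $U+\zeta'<1$. As $F$ is $2L$-Lipschitz,

$$
U-\zeta'-2L\,g(U-\zeta')\le F(\hat q(U))\le U+\zeta'+2Lh_0+2L\,g(U+\zeta').
$$

In the excluded cases these inequalities hold trivially. The density of $U$ is $1/(2\tau)$, so each term involving $g$ has mean at most $L\gamma^K\varepsilon/\tau$. Averaging over $U$ and adding $\Pr(\Omega^c)$ completes the proof. ∎

## C Proof of Theorem 2

Rescale the rewards so that $L=1$. This leaves $d_t$, $e_t$ and $r_t$ unchanged, and now $D\ge9/\alpha$.

**Main idea.** The states of our MDP reveal the return through a sequence of shrinking intervals. We perturb one transition at depth $k$ so that a little mass crosses the endpoint of the oracle interval.

**(1) Reduction to two instances.** Suppose that two instances share the model and the policies, and that their score distributions $F^{(0)},F^{(1)}$ satisfy

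$$
F^{(0)}(q^*)=1-\alpha,\qquad|F^{(1)}(q^*)-F^{(0)}(q^*)|\ge\nu,\qquad dF^{(1)}\le\tfrac32\,dF^{(0)} .
$$

If a radius $q$ has error below $\nu/3$ in the first instance, then $|F^{(1)}(q)-F^{(1)}(q^*)|<\nu/2$. Its error in the second instance then exceeds $\nu/2$.

Suppose also that the laws of the observed data have Kullback–Leibler divergence at most $1/4$. By Pinsker's inequality their total variation distance is below $1/2$. Hence every rule has error at least $\nu/3$ with probability at least $1/4$ in one of the two instances.

**(2) Nested partitions.** Fix $k\in\{0,\dots,T\}$, $u\in(0,d_k]$ and $0\le\vartheta\le\min\{1/2,\,e_k/u^2\}$. Put $H=9/(2\alpha)$ and $q^*=(1-\alpha)H$. Define

$$
\delta_t=\min\{9,D\gamma^t\}\quad(t\le k),\qquad
\delta_t=\gamma^{t-k}\min\{\delta_k,\,9\max(u,\gamma^k)\}\quad(t>k).
$$

This sequence is nonincreasing, tends to zero and satisfies $9\gamma^t\le\delta_t\le D\gamma^t$.

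Let $\Pi_0=\{[-H,H]\}$. For $t\ge1$, obtain $\Pi_t$ from $[-H,H-9)$ and $[H-9,H]$ by repeatedly cutting every piece longer than $\delta_t$ into equal thirds. Both starting pieces have length at least $9$, so the cells of $\Pi_t$ have lengths in $(\delta_t/3,\delta_t]$. The partitions are nested, and

$$
3\gamma^t<|B|\le D\gamma^t\qquad(B\in\Pi_t,\ t\ge0).
\tag{8}
$$

Let $I_t\in\Pi_t$ be the cell containing $q^*$. It is centered at $q^*$ for $t\ge1$. Write $I=I_{k+1}$. Since $\delta_k\ge d_k/4\ge u/4$,

$$
|I_k|\ge d_k/12,\qquad\gamma u/12<|I|\le9\max(u,\gamma^k).
$$

Put $h=\gamma u/24$ and $\varphi=1_{[q^*-h,q^*)}-1_{[q^*,q^*+h)}$. This function is supported in $I$ and has integral zero.

**(3) The MDP $M_\vartheta$.** Define a pair $(G,\xi)$ as follows. For $g\in[-H,H]\setminus I$, the density at $(g,0)$ is $1/(2H)$. For $g\in I$ and $z=\pm1$, the density at $(g,z)$ is

$$
\frac1{2H}\cdot\frac{1+z\vartheta}{2}\cdot\Big(1+\frac{z\varphi(g)}2\Big).
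$$

Then $G$ has marginal density $(1+\vartheta\varphi/2)/(2H)$ on $[-H,H]$.

Let $B_t\in\Pi_t$ be the cell containing $G$, and let $c_t$ be its center. Set $S_t=(t,B_t)$ for $t\le k$ and $S_t=(t,B_t,\xi)$ for $t>k$. Set $R_t=\gamma^{-t}(c_{t+1}-c_t)$. Each state records the time and determines all earlier states. This therefore defines a time-homogeneous transition kernel, which we assign to action $1$.

Action $0$ pays zero and leads to the initial state of a disjoint copy of the chain with $\vartheta=0$. Within that copy, action $0$ has the same effect. The target policy always takes action $1$, and the behavior policy takes it with probability $1/\rho$. If $\rho=1$, we omit action $0$. The fitted model is the true return distribution of $M_0$, so $\hat v(S_0)=0$.

Only one transition depends on $\vartheta$. From $(k,I_k)$, action $1$ enters $I$ with probability $|I|/|I_k|$, and the label is then $\pm1$ with probabilities $(1\pm\vartheta)/2$.

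**(4) Membership in $\mathcal M$.** The rewards telescope, so the return from $S_t$ is $\gamma^{-t}(G-c_t)$. By (8), Condition 1(iv) holds and $|R_t|\le D/2$.

Given $S_t$, the density of $G$ varies on $B_t$ by a factor of at most $3$. It is therefore at most $3/|B_t|<\gamma^{-t}$, which gives Condition 1(i).

The return laws of $M_\vartheta$ and $M_0$ differ only at the states $(t,I_t)$ with $t\le k$, under action $1$. There the conditional laws of $G$ differ by moving mass $\vartheta h/(2|I_t|)$ through a distance $h$. The Wasserstein error of the model is thus at most

$$
\frac{\vartheta h^2}{2\gamma^t|I_t|}\le\frac{6\vartheta h^2}{\gamma^kd_k}\le\frac{\vartheta u^2}{\gamma^kd_k}\le\frac{e_k}{\gamma^kd_k}\le\varepsilon .
$$

Condition 1(iii) is immediate, so both instances belong to $\mathcal M$.

**(5) Separation and information.** The score distributions of $M_0$ and $M_\vartheta$ satisfy the requirements of step (1) with

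$$
\nu=\frac{\vartheta h}{4H}=\frac{\alpha\gamma\,\vartheta u}{432}.
$$

If $k=T$, the perturbed transition is never observed. Taking $u=\sqrt{e_T}$ and $\vartheta=1/2$ gives the term $\sqrt{e_T}$.

If $k<T$, a behavior trajectory draws the perturbed label with probability $\rho^{-k-1}|I|/(2H)\le\rho^{-k}\max(u,\gamma^k)$. The divergence between the two label laws is at most $\vartheta^2$. By the chain rule, the divergence between the two samples is at most

$$
n_k\max(u,\gamma^k)\,\vartheta^2=\{\vartheta u/\sigma_k(u)\}^2 .
$$

Take $u$ to be the maximizer in Lemma 3, and $\vartheta=r_k/(2u)$. Then $\vartheta\le e_k/(2u^2)\le1/2$, and the divergence is at most $1/4$. This gives the term $r_k$.

**(6) The term $n^{-1/2}$.** Build two disjoint chains as above, without labels, whose returns are uniform on $[-H,H]$ and on $[-H/2,H/2]$. For $t\ge1$, obtain their partitions by trisecting down to lengths at most $9\gamma^t$, so that (8) holds. Use the exact model, and start in the two chains with probabilities $1/2\pm\vartheta$.

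Compare $\vartheta=0$ with $\vartheta=1/(4\sqrt n)$. The divergence is at most $4n\vartheta^2=1/4$, and the ratio of the score densities is at most $3/2$. At the oracle radius for $\vartheta=0$, the two chains have coverages $p$ and $\min(1,2p)$, with average $1-\alpha$. These differ by $\min\{2(1-\alpha)/3,\,2\alpha\}\ge2\alpha/3$. Step (1) applies with $\nu=\alpha/(6\sqrt n)$, which completes the proof of (a).

**(7) Depth-$k$ rules.** In $M_\vartheta$ the initial state occurs only at time $0$. The segments with $w_{\rm off}>0$ are therefore the initial segments whose $k$ actions all equal $1$. Their common weight does not depend on $\vartheta$, and each trajectory supplies one with probability $\rho^{-k}$.

A perturbation at depth $k$, with $u=\sqrt{e_k}$ and $\vartheta=1/2$, does not change the law of these segments. This gives the term $\sqrt{e_k}$.

For a perturbation at depth $0$, take $u=d_0=1$ and $\vartheta=\frac12\min(e_0,n_k^{-1/2})$. The retained data then have divergence at most $n_k\vartheta^2\le1/4$. This gives the remaining term of (b). ∎

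## D Proof of Theorem 3

Let $D=(R_+-R_-)/(1-\gamma)$. The ranges of returns compatible with the first $t$ rewards are nested. Hence $\bar V_t$ is nonincreasing in $t$, and $V\le\bar V_t\le V+\gamma^tD$. It follows that $0\le Y_t\le\rho^t$. With $p_t(x)=\mathbb EY_t(x)$,

$$
\sum_{t=0}^Tp_t(x)=\mathbb E^\pi\phi_0(x-\bar V_T)\le F(x).
$$

Apply Lemma 4 to each $Y_t$, with $M=\rho^t$ and $\Gamma$ equal to $w_t$ times the sum of the two ramps. Let $\underline p_t$ be the $t$-th summand of $\underline F$. With probability at least $1-1/n$, for all $t$ and $x$,

$$
\big(\sqrt{p_t}-4\sqrt{\ell/n_t}\big)_+^2\le\underline p_t\le p_t .
\tag{9}
$$

On this event $\underline F\le F$. Since $\underline F$ is continuous, $F(\bar q)\ge1-\alpha+1/n$. This also holds when $\bar q=\infty$, because $n\ge1/\alpha$. The marginal coverage is therefore at least $(1-1/n)(1-\alpha+1/n)\ge1-\alpha$.

Now assume the density bound. Then $F-\sum_tp_t\le2L(\gamma^TD+h_0)$. We have $p_0\le1$, and for $t\ge1$,

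$$
p_t\le\mathbb E^\pi\{\phi_0(x-V)-\phi_0(x-V-\gamma^{t-1}D)\}\le2LD\gamma^{t-1}.
$$

By (9), $p_t-\underline p_t\le\min\{p_t,\,8\sqrt{p_t\ell/n_t}\}$. Therefore

$$
\|F-\underline F\|_\infty\le C'\Big\{\gamma^T+n^{-1/2}+\sqrt\ell\sum_{t\ge0}\min\big(\gamma^t,\ \gamma^{t(1-\beta)/2}n^{-1/2}\big)\Big\}.
$$

Each minimum is at most $n^{-1/\max(2,1+\beta)}$, and the terms beyond $t=C\log n$ sum to at most $n^{-1/2}$. Finally, $\underline F(x)\le1-\alpha+1/n$ for all $x<\bar q$. Letting $x\uparrow\bar q$ proves the second assertion. ∎

## E Proof of Corollary 1

Rescale so that $L=1$. For $t\ge T$ we have $r_t\le\sqrt{e_T}$, so $\mathfrak r=\max\{n^{-1/2},\sqrt{e_T},\sup_{t\ge0}r_t\}$. Put $z=\gamma^t$, so that $n_t=nz^\beta$. Letting $z$ range over all of $(0,1]$ changes the supremum by at most a constant factor.

**Finite $D$.** Here $d_t\asymp z$ and $e_t\asymp z^2\varepsilon$. With $N=nz^{1+\beta}\in(0,n]$,

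$$
r_t\asymp(N/n)^{1/(1+\beta)}\min\{\sqrt\varepsilon,\ \sqrt\varepsilon\,N^{-1/4},\ N^{-1/2}\}.
$$

The term $(\varepsilon/N)^{1/3}$ has been dropped because it is a weighted geometric mean of the last two. On the ranges $N\le1$, $1\le N\le\varepsilon^{-2}$ and $N\ge\varepsilon^{-2}$, the exponents of $N$ are respectively

$$
\tfrac1{1+\beta},\qquad\tfrac1{1+\beta}-\tfrac14,\qquad\tfrac1{1+\beta}-\tfrac12 .
$$

For $\beta\le1$, the last entry of the minimum gives $r_t\lesssim n^{-1/2}$. For $\beta>3$, the maximum is at $N=1$. For $1<\beta\le3$, it is at $N=\varepsilon^{-2}$. If that point exceeds $n$, the value there is at most $n^{-1/2}$ and is absorbed on both sides of the claim. Substituting gives the stated rates.

**Infinite $D$.** Here $d_t=1$ and $e_t=z\varepsilon$. With $y=z^{1-\beta}/n$,

$$
r_t\asymp\min\{z^{1/2},\ y^{1/4},\ y^{1/3},\ (nz^\beta)^{-1/2}\}.
$$

The second entry is redundant, since it is at least the third when $y\le1$ and at least the first when $y>1$.

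For $\beta\le1$, the third entry is nondecreasing in $z$ and the fourth is nonincreasing. They meet at $z=n^{-1/(2+\beta)}$ with value $z\le z^{1/2}$. For $\beta\ge1$, the first entry is increasing and the third is nonincreasing. They meet where $z^{1/2}=n^{-1/(1+2\beta)}$, and there the fourth entry equals $z^{1/4}\ge z^{1/2}$. In both cases the value at the crossing is the supremum, which gives the stated rate. ∎
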